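# Green Scheduling with an Unknown Power Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiprocessor speed-scaling with migrations, one schedule minimizes the energy for all convex power functions. In the *preemptive open-shop speed-scaling problem* of Bampis, Letsios and Lucarelli, the optimal schedule depends on the power function. We ask how much energy is lost if the schedule must be chosen without knowing this function. For a common release date and deadline, we show that the max-min fair schedule, whose speeds are computed in nearly linear time, is within a factor $2/(e\ln 2)\approx 1.0615$ of the optimum for all power functions $s^\alpha$, $\alpha>1$, simultaneously. No smaller constant is possible, even with two jobs and two processors. With individual release dates and deadlines, no constant is possible at all: the best simultaneous ratio for $1<\alpha\le A$ is $2^{\Theta(\sqrt A)}$ as $A\to\infty$. The upper bound follows from a polynomial-time algorithm whose schedule is within a factor $2^{O(1/\varepsilon)}$ of the optimum for every convex power function vanishing at zero, provided that the optimum is charged for speeds $1+\varepsilon$ times its own. This trade-off is tight up to the constant in the exponent.

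*Keywords:* speed-scaling, open-shop, simultaneous approximation, max-min fairness, duality

## 1. Introduction

A speed-scalable processor running at speed $s$ consumes power $P(s)$, where $P$ is convex and is often taken to be $s^\alpha$. This function is a property of the hardware, and the scheduler may know it only roughly. In the basic deadline problems this does not matter. The single-processor schedule of Yao et al. [17] is optimal for every convex $P$, and the same holds for the optimal schedules on parallel processors with migrations [1, 2, 15].

Bampis, Letsios and Lucarelli [5] solved both the multiprocessor problem and the preemptive open-shop problem by convex cost flows. Their two networks look alike, but in the open-shop the optimal flow changes with $P$. This raises the question studied here: *how good can a single open-shop schedule be for all power functions at once?* We call the best achievable ratio the *price of obliviousness*. To our knowledge, it has not been studied for this problem.

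We first consider the setting of [5], where all jobs share a release date and a deadline. For the functions $s^\alpha$, the price is exactly $2/(e\ln2)$. It is attained by the max-min fair schedule, which needs no flow computation and loses at most $3.04\%$ for $\alpha=2$ and $4.07\%$ for $\alpha=3$. We determine the ratio of this schedule for every $\alpha$, and we prove that no simultaneous guarantee subexponential in $\alpha$ improves on it at any exponent. For arbitrary convex power functions, the same schedule attains the optimal ratio $2$.

We then give every job its own release date and deadline. Such windows cost nothing in the multiprocessor problem, but in the open-shop they make the price unbounded. Our main result is that the price for the exponents $1<\alpha\le A$ is $2^{\Theta(\sqrt A)}$. A constant-factor guarantee on the speeds would only give $2^{O(A)}$. To do better, we prove a trade-off between speed and energy that holds for all convex power functions together: a factor $1+\varepsilon$ in speed requires, and allows, a factor $2^{\Theta(1/\varepsilon)}$ in energy. The lower bounds here are asymptotic, and we have not optimized their constants.

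Section 2 fixes the notation. Section 3 treats a common deadline, and Section 4 treats individual release dates and deadlines. Section 5 discusses extensions and open questions.

## 2. Preliminaries

There are $n$ jobs and $m$ processors. Job $J_j$ has a *window* $[r_j,d_j]$ of positive length and, for each processor $M_i$, an operation $O_{i,j}$ of work $w_{i,j}\ge0$. The operation must be executed on $M_i$ within this window. Preemption is allowed. At any time, a processor executes at most one operation, and at most one operation of each job is executed. We ignore operations of zero work. We write $o$ for an operation, $w_o$ for its work and $W$ for the total work.

A *power function* is a convex function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. By Jensen's inequality, running each operation at its average speed does not increase the energy for any $P$. Hence we describe a schedule by its execution times $t_o>0$, with speeds $s_o=w_o/t_o$ and energy
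$$E_P(t)=\sum_o t_oP(s_o).$$
We denote by $\mathrm{OPT}_P$ the infimum of $E_P$ over all schedules. For $P(s)=s^\alpha$ we write $E_\alpha(t)=\sum_o w_os_o^{\alpha-1}$ and $\mathrm{OPT}_\alpha$. The *price of obliviousness* for a class of power functions is the infimum of the numbers $R$ such that every instance has one schedule with $E_P\le R\cdot\mathrm{OPT}_P$ for all $P$ in the class.

**Lemma 1.** [12] *Operations with given execution times can be preemptively scheduled in an interval of length $d$ if and only if every job and every processor has total execution time at most $d$. Such a schedule can be found in polynomial time.*

The release dates and deadlines cut the time into intervals. A *resource* $v$ is a pair formed by a job or a processor and an interval $I$. Its capacity is $c_v=|I|$. Executing an operation during $I$ uses two resources, one for its job and one for its processor. By Lemma 1, the feasible execution times are the vectors $t_o=\sum_I x_{o,I}$, where $I$ ranges over the intervals in the window of $o$, and $x\ge0$ respects all the capacities. These vectors, with zero entries allowed, form a polytope $\mathcal T$.

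Given prices $y_v\ge0$ on the resources, let $y(o,I)$ be the sum of the prices of the two resources that $o$ uses during $I$. The *price of $o$* is $p_o=\min_I y(o,I)$, the minimum being over its window. Adding up the capacity constraints with multipliers $y_v$ gives
$$\sum_o p_ot_o\le\sum_v c_vy_v\qquad\text{for all }t\in\mathcal T.\tag{1}$$

Finally, for a speed $\theta>0$, let
$$H_\theta(t)=\sum_o\Big(\frac{w_o}{\theta}-t_o\Big)^+,\qquad D(\theta)=\min_{t\in\mathcal T}H_\theta(t).$$
Thus $H_\theta(t)$ is the time that is missing in order to run every operation at speed at most $\theta$. Both quantities are non-increasing in $\theta$. The next lemma is the usual reduction of convex costs to threshold costs.

**Lemma 2.** *Let $C\ge1$ and $0<\lambda\le1$. If a schedule $t$ satisfies $H_\theta(t)\le C\cdot D(\lambda\theta)$ for all $\theta>0$, then $E_P(t)\le C\cdot\mathrm{OPT}_{\tilde P}$ for every power function $P$, where $\tilde P(s)=P(s/\lambda)$.*

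*Proof.* We can write $P(s)=P'(0)s+\int(s-\theta)^+\,d\nu(\theta)$, where $P'(0)\ge0$ and $\nu$ is a non-negative measure on $(0,\infty)$. For any schedule $t'$, we then have
$$E_P(t)=P'(0)W+\int\theta H_\theta(t)\,d\nu(\theta),\qquad E_{\tilde P}(t')=\frac{P'(0)W}{\lambda}+\int\theta H_{\lambda\theta}(t')\,d\nu(\theta).$$
The lemma follows from $D(\lambda\theta)\le H_{\lambda\theta}(t')$. $\square$

## 3. Oblivious Energy Minimization with a Common Deadline

**The problem.** All jobs have the window $[0,d]$. This is the problem $OS|pmtn,r_j=0,d_j=d|E$ of [5], except that $P$ is not part of the input. There is a single interval, so the resources are simply the jobs and the processors.

**Previous results.** When $P$ is known, the problem can be solved to any accuracy by convex cost flows [5]. A primal-dual algorithm is given in [4], and convex cost flows can now be approximated to high accuracy in almost linear time [7]. These algorithms compute a schedule for one given $P$.

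Solutions that are optimal for all convex costs exist on polymatroids [10], which explains the behavior of the multiprocessor problem [15]. Schoot Uiterkamp [14] showed that, among compact convex sets, the existence of such solutions under all scalings and shifts characterizes base polyhedra. He also mentions unknown power functions as a motivation. The open-shop polytope is an intersection of two polymatroids, so these results give no guarantee for it. Simultaneous approximation has been studied for norms in load balancing [3], and for general feasible sets by Goel and Meyerson [11]. These guarantees do not yield energy ratios that are independent of $\alpha$.

Minimizing $E_\alpha$ is a weighted $\alpha$-fair allocation problem, and it is known that $\alpha$-fair allocations tend to the max-min fair one as $\alpha\to\infty$ [13]. Algorithm 1 below is the classical progressive filling procedure for that allocation [6]. What is new is its guarantee at every finite exponent.

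### 3.1. Our Approach

At the optimum for $s^\alpha$, the value $s_o^\alpha$ is the *sum* of the prices of the job and the processor of $o$. In the max-min fair schedule, it is the *maximum* of two such prices. The sum and the maximum differ by a factor of at most two, and we show that this discrepancy has only a small effect on the energy.

**The algorithm.** For each resource $v$, we keep the work $\omega_v$ of its operations that have no speed yet, and its remaining time $\tau_v$.

**Algorithm 1**

1. For every resource $v$, let $\omega_v$ be its total work, $\tau_v=d$ and $\sigma_v=0$.
2. While some operation has no speed:
   - choose a resource $v$ with $\omega_v>0$ that maximizes $\omega_v/\tau_v$, and set $\sigma_v=\omega_v/\tau_v$;
   - give the speed $\sigma_v$ to every operation $o$ of $v$ that has no speed, and subtract $w_o$ from $\omega_u$ and $w_o/\sigma_v$ from $\tau_u$ for both resources $u$ of $o$.
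3. Build the schedule by Lemma 1.

**Lemma 3.** *Algorithm 1 produces a feasible schedule. Every resource with $\sigma_v>0$ is busy for exactly $d$ time units, and an operation with resources $u,v$ has speed $\max\{\sigma_u,\sigma_v\}$. Steps 1 and 2 take $O(nm+(n+m)\log(n+m))$ arithmetic operations.*

*Proof.* Suppose that an operation $o$ of a resource $u$ receives a speed $\sigma\ge\omega_u/\tau_u$. The updated values satisfy
$$\tau'_u=\tau_u-\frac{w_o}{\sigma}\ge\tau_u-\frac{w_o\tau_u}{\omega_u}=\frac{\tau_u\omega'_u}{\omega_u}.$$
So $\tau_u$ stays non-negative. As long as $\omega_u>0$, it stays positive and $\omega_u/\tau_u$ does not increase. This proves feasibility, and it shows that the successively chosen values $\sigma_v$ are non-increasing. An operation gets its speed when the first of its two resources is chosen, so its speed is the larger of the two values. A chosen resource uses up exactly its remaining time.

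For the running time, assume by symmetry that $m\le n$. We keep the jobs in a heap and scan the processors in each iteration. An iteration that chooses a job costs $O(m+\log n)$. An iteration that chooses a processor costs $O(n)$, including rebuilding the heap. Each resource is chosen at most once. $\square$

**The approximation ratio.** The next lemma turns approximately correct prices into a bound on the energy.

**Lemma 4.** *Let $t$ be a schedule, and let $y\ge0$ be prices such that every resource of positive price is busy for $d$ time units and $p_o>0$ for all $o$. Put $Q=\sum_o t_op_o$, $\pi_o=t_op_o/Q$ and $\xi_o=s_o^\alpha/p_o$. Then*
$$\frac{E_\alpha(t)}{\mathrm{OPT}_\alpha}\le\frac{\sum_o\pi_o\xi_o}{\big(\sum_o\pi_o\xi_o^{1/\alpha}\big)^\alpha}.$$

*Proof.* By the assumption on $y$, we have $Q=d\sum_v y_v$. Hence, by (1), every schedule $t'$ satisfies $\sum_o t'_op_o\le Q$. Hölder's inequality gives
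$$Q\sum_o\pi_o\xi_o^{1/\alpha}=\sum_o w_op_o^{1-1/\alpha}=\sum_o\big(w_o^\alpha (t'_o)^{1-\alpha}\big)^{1/\alpha}(t'_op_o)^{1-1/\alpha}\le E_\alpha(t')^{1/\alpha}Q^{1-1/\alpha}.$$
Thus $\mathrm{OPT}_\alpha\ge Q(\sum_o\pi_o\xi_o^{1/\alpha})^\alpha$, while $E_\alpha(t)=Q\sum_o\pi_o\xi_o$. $\square$

The right-hand side is a ratio of two power means. The extremal values of such ratios go back to Specht [16], and we need the following one:
$$\rho(\alpha)=\max_{0\le x\le1}\frac{1+x}{\big(1-x+2^{1/\alpha}x\big)^\alpha}.$$
As $\alpha\to\infty$, the denominator decreases to $2^x$. So $\rho$ is non-decreasing, and
$$\sup_{\alpha>1}\rho(\alpha)=\max_{0\le x\le1}\frac{1+x}{2^x}=\frac{2}{e\ln2}.$$
For example, $\rho(2)\approx1.0303$ and $\rho(3)\approx1.0406$.

**Theorem 1.** *For a common release date and deadline, the schedule of Algorithm 1 satisfies $E_\alpha\le\rho(\alpha)\,\mathrm{OPT}_\alpha$ for every $\alpha>1$, and $E_P\le2\,\mathrm{OPT}_P$ for every power function $P$.*

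*Proof.* We apply Lemma 4 with $y_v=\sigma_v^\alpha$. By Lemma 3, $s_o^\alpha\le p_o\le2s_o^\alpha$, so $z_o=2\xi_o$ lies in $[1,2]$. The ratio in Lemma 4 is unchanged if $\xi$ is replaced by $z$. Write $\sum_o\pi_oz_o=1+x$, where $x\in[0,1]$. By concavity, $z_o^{1/\alpha}\ge(2-z_o)+2^{1/\alpha}(z_o-1)$. Therefore $\sum_o\pi_oz_o^{1/\alpha}\ge1-x+2^{1/\alpha}x$, which proves the first claim.

For the second claim, fix $\theta>0$ and let $S=\{v:\sigma_v>\theta\}$. An operation has speed above $\theta$ if and only if it uses a resource of $S$. Every resource of $S$ is busy for $d$ time units. Hence, for any $t'\in\mathcal T$,
$$H_\theta(t)\le\sum_{v\in S}\ \sum_{o\text{ uses }v}\Big(\frac{w_o}{\theta}-t_o\Big)\le\sum_{v\in S}\ \sum_{o\text{ uses }v}\Big(\frac{w_o}{\theta}-t'_o\Big)\le2H_\theta(t').$$
We conclude by Lemma 2 with $C=2$ and $\lambda=1$. $\square$

Lemma 4 also shows that an optimal schedule, such as the one sought in [5], is robust to an error in the exponent.

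**Corollary 1.** *For a common release date and deadline, an optimal schedule for $s^\gamma$, $\gamma>1$, satisfies, for all $\alpha>1$,*
$$E_\alpha\le\exp\Big(\tfrac18(\ln2)^2(1-\alpha/\gamma)^2\Big)\mathrm{OPT}_\alpha .$$
*In particular, the optimum for $\gamma=2.5$ is within $0.25\%$ of the optimum for every $\alpha\in[2,3]$.*

*Proof.* The KKT conditions give prices $y\ge0$, positive only on fully busy resources, with $s_o^\gamma=y_u+y_v$ for the resources $u,v$ of $o$. Let $a=\alpha/\gamma$, and apply Lemma 4 with the prices $y_v^a$. Then $\xi_o=(y_u+y_v)^a/(y_u^a+y_v^a)$ lies between $1$ and $2^{a-1}$. By Jensen's inequality, the denominator in Lemma 4 is at least $\exp(\sum_o\pi_o\ln\xi_o)$. Hoeffding's lemma states that $\mathbb E e^X\le\exp(\mathbb EX+L^2/8)$ if $X$ ranges over an interval of length $L$. It remains to take $X=\ln\xi$ and $L=|a-1|\ln2$. $\square$

### 3.2. Optimality of the Ratios

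**Theorem 2.** *Consider instances with two jobs, two processors and a common window. Let $f$ be a function with $f(\alpha)^{1/\alpha}\to1$ as $\alpha\to\infty$. If every such instance has a schedule with $E_\alpha\le f(\alpha)\mathrm{OPT}_\alpha$ for all $\alpha>1$, then $f(\alpha)\ge\rho(\alpha)$ for all $\alpha>1$. Moreover, no ratio below $2$ can be guaranteed for all power functions simultaneously.*

*Proof.* For $0<x<1$, let $d=1$, $w_{1,1}=w_{2,2}=x$, $w_{1,2}=1-x$ and $w_{2,1}=0$. The schedule $t=w$ runs everything at speed $1$ and has $E_\alpha=1+x\le2$. A schedule with the stated guarantee therefore satisfies $w_os_o^{\alpha-1}\le2f(\alpha)$ for all $o$ and $\alpha$. Letting $\alpha\to\infty$ gives $s_o\le1$. Since $M_1$ and $J_2$ both have total work $1$, this forces $t=w$.

Now fix $\alpha$ and put $Z=1-x+2^{1/\alpha}x$. Give the time $(1-x)/Z$ to $O_{1,2}$, and the time $2^{1/\alpha}x/Z$ to each of the other two operations. This schedule is feasible and has energy $Z^\alpha$. So $f(\alpha)\ge(1+x)/Z^\alpha$ for every $x\in(0,1)$, that is, $f(\alpha)\ge\rho(\alpha)$.

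A schedule with a constant ratio for all power functions is also equal to $w$, by the first paragraph. Take $P(s)=(s-\theta)^+$ with $x<\theta<1$. Then $E_P(w)=(1+x)(1-\theta)$. Giving the time $1-x/\theta$ to $O_{1,2}$ and $x/\theta$ to the other two operations costs only $1-\theta$. The ratio is thus at least $1+x$, which tends to $2$ as $x\to1$. $\square$

Hence, for a common window, the price of obliviousness is exactly $2/(e\ln2)$ for the functions $s^\alpha$, and exactly $2$ for all power functions.

## 4. Oblivious Energy Minimization with Release Dates and Deadlines

**The problem.** Each job now has its own window. In the notation of [5], this is the problem $OS|pmtn,r_j,d_j|E$, again with $P$ unknown.

**Previous results.** With fixed processing times, feasibility is a linear programming problem [8]. With a known $P$, the energy is minimized by a convex program over $\mathcal T$. We know of no earlier guarantee for several power functions at once. Goel and Meyerson [11] compute simultaneous approximations by solving one program per threshold and then imposing all the resulting bounds together. Our algorithm has the same form. Our contribution is to determine how much these bounds must be relaxed in order to be compatible.

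### 4.1. Our Approach

The argument of Section 3 does not extend. An operation may run in an interval where both of its resources are expensive, and have another interval in which a single resource carries the same total price. Rounding the prices at a threshold then treats the two intervals differently, by a factor of up to two. We replace the threshold by a long ramp. Averaged over all positions of the ramp, the discrepancy becomes small enough to be absorbed by a slight increase in speed.

Throughout this subsection, $b\ge2$ is an integer and $\lambda=1-1/b$.

**Lemma 5.** *For any speeds $0<\theta_1<\dots<\theta_h$, there is a $t\in\mathcal T$ such that $H_{\theta_i}(t)\le2^bD(\lambda\theta_i)$ for all $i$.*

*Proof.* The set of vectors that dominate $(H_{\theta_i}(t))_{i\le h}$ for some $t\in\mathcal T$ is closed, convex and upward closed. By the separation theorem, it suffices to prove that, for every $\mu\ge0$,
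$$V:=\min_{t\in\mathcal T}\sum_i\mu_iH_{\theta_i}(t)\ \le\ 2^b\sum_i\mu_iD(\lambda\theta_i).\tag{2}$$

*Prices for the combined objective.* The value $V$ is the optimum of a linear program. By duality, there are prices $y\ge0$ and numbers $0\le z_{o,i}\le\mu_i$ such that $\sum_iz_{o,i}\le p_o$ for all $o$, and
$$V=\sum_ow_o\sum_i\frac{z_{o,i}}{\theta_i}-\sum_vc_vy_v .$$
Let $U_i=(\mu_1+\dots+\mu_{i-1},\ \mu_1+\dots+\mu_i]$. Define $\varphi(u)=1/\theta_i$ for $u\in U_i$, and $\varphi(u)=0$ for $u>\sum_i\mu_i$. The function $\varphi$ is non-increasing, so $\psi(p)=\int_0^p\varphi(u)\,du$ is concave, with $\psi(0)=0$. Under the constraints on $z$, the sum $\sum_iz_{o,i}/\theta_i$ is largest when the $z_{o,i}$ are filled in the order of $i$. It is therefore at most $\psi(p_o)$, and
$$V\le\sum_ow_o\psi(p_o)-\sum_vc_vy_v.\tag{3}$$

*Prices for a single speed.* Let $K=2^b-1$. For $u>0$, define
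$$\eta_v(u)=\min\Big\{1,\frac{(y_v/u-1)^+}{K}\Big\},\qquad\zeta_o(u)=\min\Big\{1,\frac{(p_o/u-2)^+}{K}\Big\}.$$
Let $v,v'$ be the resources that $o$ uses in some interval of its window. We claim that $\eta_v(u)+\eta_{v'}(u)\ge\zeta_o(u)$. This is clear if one of the two terms equals $1$. Otherwise, their sum is non-negative and at least $((y_v+y_{v'})/u-2)/K\ge(p_o/u-2)/K$.

Applying (1) to the prices $\eta(u)$, we get $\sum_o\zeta_o(u)t_o\le\sum_vc_v\eta_v(u)$ for all $t\in\mathcal T$. Since $0\le\zeta_o(u)\le1$, we also have $H_\theta(t)\ge\sum_o\zeta_o(u)(w_o/\theta-t_o)$. Hence, for $u\in U_i$,
$$D(\lambda\theta_i)\ge\frac{\varphi(u)}{\lambda}\sum_ow_o\zeta_o(u)-\sum_vc_v\eta_v(u).\tag{4}$$
For $u>\sum_i\mu_i$, the right-hand side of (4) is non-positive.

*Integration.* Observe that
$$\eta_v(u)=\frac1K\int_1^{K+1}\mathbf 1[u<y_v/a]\,da,\qquad\zeta_o(u)=\frac1K\int_2^{K+2}\mathbf 1[u<p_o/a]\,da .$$
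Put $\kappa=\ln(1+K)/K=(b\ln2)/K$, and note that $\kappa\ge2^{-b}$. Exchanging the integrals gives
$$\int_0^\infty\eta_v(u)\,du=\frac1K\int_1^{K+1}\frac{y_v}{a}\,da=\kappa y_v .$$
By concavity, $\psi(p/a)\ge\psi(p)/a$ for $a\ge1$. Therefore
$$\int_0^\infty\varphi(u)\zeta_o(u)\,du=\frac1K\int_2^{K+2}\psi(p_o/a)\,da\ge\frac{\ln(1+K/2)}{K}\,\psi(p_o)\ge\lambda\kappa\,\psi(p_o),$$
where the last step uses $\ln(1+K/2)\ge(b-1)\ln2$. Integrating (4) over $u>0$ and using (3), we obtain
$$\sum_i\mu_iD(\lambda\theta_i)\ge\kappa\Big(\sum_ow_o\psi(p_o)-\sum_vc_vy_v\Big)\ge2^{-b}V.$$
This is (2). $\square$

**The algorithm and its guarantee.** Let $L$ be the time between the first release date and the last deadline, and let $L_{\min}$ be the length of the shortest window.

**Algorithm 2**

1. Put $\theta_i=\lambda^{1-i}\,W/(2mL)$ for $i=0,\dots,h$, where $h$ is the smallest positive integer with $\theta_{h-1}\ge W/L_{\min}$.
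2. Compute $D(\theta_0),\dots,D(\theta_{h-1})$ by linear programming.
3. By linear programming, find $t\in\mathcal T$ with $H_{\theta_i}(t)\le2^bD(\theta_{i-1})$ for $i=1,\dots,h$.
4. Build the schedule in each interval by Lemma 1.

**Theorem 3.** *For rational input and an integer $b\ge2$, Algorithm 2 runs in time polynomial in $b$ and the input size. Its schedule satisfies $E_P\le2^b\,\mathrm{OPT}_{\tilde P}$ for every power function $P$, where $\tilde P(s)=P(s/\lambda^2)$. For $A>1$ and $b=\lceil2\sqrt A\rceil+1$, it satisfies*
$$E_\alpha\le4\cdot11^{\sqrt A}\,\mathrm{OPT}_\alpha\qquad\text{for all }1<\alpha\le A.$$

*Proof.* Since $\theta_{i-1}=\lambda\theta_i$, the program in Step 3 is feasible by Lemma 5. We have $h=O(b\log(2mL/L_{\min}))$, so all the programs have polynomial size.

The choice $x_{o,I}=|I|w_o/W$ is feasible and gives $t_o\ge w_oL_{\min}/W$. Hence $D(\theta_{h-1})=0$, and the computed vector $t$ has $H_{\theta_h}(t)=0$. In particular, all its entries are positive.

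We now show that $H_\theta(t)\le2^bD(\lambda^2\theta)$ for every $\theta>0$.

- If $\theta\ge\theta_h$, then $H_\theta(t)=0$.
- If $\theta_i\le\theta\le\theta_{i+1}$ with $1\le i<h$, then $\lambda^2\theta\le\theta_{i-1}$. So $H_\theta(t)\le H_{\theta_i}(t)\le2^bD(\theta_{i-1})\le2^bD(\lambda^2\theta)$.
- If $\theta\le\theta_1$, we use that every vector of $\mathcal T$ has total time at most $mL$. This gives $D(\lambda^2\theta)\ge D(\theta)\ge W/\theta-mL\ge W/(2\theta)\ge H_\theta(t)/2$.

The first guarantee follows from Lemma 2. For $P(s)=s^\alpha$, it gives the ratio $2^b\lambda^{-2\alpha}\le2^be^{2A/(b-1)}$. With the stated value of $b$, this is at most $4(4e)^{\sqrt A}\le4\cdot11^{\sqrt A}$. $\square$

### 4.2. A Matching Lower Bound

We build a binary tree of jobs in which time given up by one operation can be passed to two operations of the next level. Speeding up the few operations near the root then allows all the operations far from the root to slow down. This is profitable for a moderate exponent, but too expensive for a much larger one.

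**The instance.** Fix an integer $k\ge300$ and let $\delta=1/(8k)$. *Slot $a$* is the interval $[a,a+1]$. A *port* is a triple $(M,a,q)$ consisting of a processor, a slot and a direction $q\in\{-1,+1\}$.

1. There is one port $(M_0,2k,+1)$ of level $0$. A *root job* has a single operation, of work $1$, on $M_0$. Its window is slot $2k$.
2. For $\ell=1,\dots,2k$ and each port $(M,a,q)$ of level $\ell-1$, we create a new processor $M'$ and a job $J$ of level $\ell$. The window of $J$ consists of its *near* slot $a$ and its *far* slot $a+q$. The job has an operation $O_J$ of work $1-2\delta$ on $M$, and an operation $O'_J$ of work $1$ on $M'$. We also create two ports of level $\ell$, namely $(M,a+q,q)$ and $(M',a,-q)$.
3. For each port $(M,a,q)$ of level $2k$, a *leaf job* has a single operation, of work $1/2$, on $M$. Its window is slot $a$.

There are $2^\ell$ ports of level $\ell$ and $2^{\ell-1}$ jobs of level $\ell$. The number of operations and the total work are both less than $3\cdot4^k$.

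The ports on a given processor occupy consecutive slots in a fixed direction. Hence exactly two operations can use the processor and slot of a port. The *upper* one was created together with the port. The *lower* one is the operation $O_J$, or the leaf operation, attached to it. The only other usable processor-slot pairs are the far slots of the new processors $M'$, and each of these is available only to $O'_J$.

**Lemma 6.** *Let $0=g_0\le g_1\le\dots\le g_{2k}$, and let $g_\ell\le g'_\ell\le1$ for $1\le\ell\le2k$. The following execution times are feasible: $1$ for the root, $g_{2k}$ for every leaf, and, for every job $J$ of level $\ell$,*
$$t_{O_J}=1+g_{\ell-1}-g'_\ell,\qquad t_{O'_J}=1+g'_\ell-g_\ell .$$

*Proof.* Split the times of a job of level $\ell$ as follows.

| | near slot | far slot |
|---|---|---|
| $O_J$ on $M$ | $g_{\ell-1}$ | $1-g'_\ell$ |
| $O'_J$ on $M'$ | $1-g_\ell$ | $g'_\ell$ |

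The job is busy for at most one time unit in each slot, and $M'$ is busy for $g'_\ell\le1$ in the far slot. At a port of level $\ell$, the upper operation uses at most $1-g_\ell$ and the lower one uses $g_\ell$. Lemma 1 applies in every slot. $\square$

**Lemma 7.** *Let $\alpha_1=1+k^2$. Then $\mathrm{OPT}_{\alpha_1}\le2^{1.85k}$, and $\mathrm{OPT}_\alpha\le2^{2.01k}$ for every $\alpha>1$.*

*Proof.* Taking $g_\ell=g'_\ell=2\delta\ell$ in Lemma 6 gives $t=w$, because $4k\delta=1/2$. Hence $\mathrm{OPT}_\alpha\le W<3\cdot4^k\le2^{2.01k}$.

Next, take $g_\ell=g'_\ell=5\delta\ell$ for $\ell\le k$. For $\ell>k$, take $g_\ell=5/8$ and $g'_\ell=5/8+\delta$. The root and the jobs of levels at most $k$ have total work less than $2\cdot2^k$. Their speeds are at most $(1-2\delta)/(1-5\delta)\le1+4\delta$. Every other operation has speed $(1-2\delta)/(1-\delta)$, $1/(1+\delta)$ or $4/5$, and each of these is at most $1/(1+\delta)$. Since $\ln(1+\delta)\ge1/(9k)$, we obtain
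$$\mathrm{OPT}_{\alpha_1}\le2\cdot2^ke^{k/2}+3\cdot4^ke^{-k/9}\le5\cdot2^{1.84k}\le2^{1.85k}.\qquad\square$$

For $0\le\ell\le2k$, let $\mathcal C_\ell$ be the set of the upper and lower operations of the ports of level $\ell$, except that each $O_J$ is counted only at the port to which $J$ is attached. Explicitly:

- $\mathcal C_0$ consists of the root operation and $O_J$ for the job of level $1$;
- for $0<\ell<2k$, $\mathcal C_\ell$ consists of the operations $O'_J$ of level $\ell$ and the operations $O_J$ of level $\ell+1$;
- $\mathcal C_{2k}$ consists of the operations $O'_J$ of level $2k$ and the leaf operations.

These sets partition the operations. Let $W_\ell$ be the total work of $\mathcal C_\ell$, and let $\beta_\ell=2^{-\ell}W_\ell$. In all three cases $\beta_\ell\ge1$. Moreover,
$$\sum_{\ell=0}^{2k}\beta_\ell=1+2k(1-2\delta)+2k\cdot\tfrac12+\tfrac12=3k+1 .$$

**Lemma 8.** *In any schedule, let $T_\ell$ be the total execution time of $\mathcal C_\ell$, and let $u_\ell=\log_2(T_\ell/W_\ell)$. Then $\sum_\ell\beta_\ell u_\ell\le0$.*

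*Proof.* Give the price $2^{-\ell}$ to the processor-slot pair of every port of level $\ell$, and to every job of level $\ell$ in its far slot. All other prices are zero. The ports contribute $2k+1$ to the total price, and the jobs contribute $k$. A job $J$ of level $\ell$ sees the following prices.

| | near slot | far slot |
|---|---|---|
| $J$ | $0$ | $2^{-\ell}$ |
| $M$ | $2^{1-\ell}$ | $2^{-\ell}$ |
| $M'$ | $2^{-\ell}$ | $0$ |

So $O_J$ has price $2^{1-\ell}$ in both slots, and $O'_J$ has price $2^{-\ell}$ in both slots. The root operation has price $1$, and each leaf operation has price $2^{-2k}$. Thus every operation of $\mathcal C_\ell$ has price $2^{-\ell}$, and (1) gives
$$\sum_\ell\beta_\ell2^{u_\ell}=\sum_\ell2^{-\ell}T_\ell\le3k+1=\sum_\ell\beta_\ell .$$
The lemma follows from $2^u\ge1+u\ln2$. $\square$

**Theorem 4.** *For every integer $k\ge300$, there is an instance with fewer than $3\cdot4^k$ operations, at most two operations per job, and integer windows of length at most two, in which every schedule has $E_\alpha>2^{k/20}\,\mathrm{OPT}_\alpha$ for $\alpha=1+k^2$ or for $\alpha=1+2500k^2$.*

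*Proof.* Call the two exponents $\alpha_1$ and $\alpha_2$. Suppose that some schedule of the above instance has ratio at most $2^{k/20}$ for both. By Lemma 7, it satisfies $E_{\alpha_1}\le2^{1.9k}$ and $E_{\alpha_2}\le2^{2.06k}$.

By Jensen's inequality, the energy spent on $\mathcal C_\ell$ is at least $W_\ell(W_\ell/T_\ell)^{\alpha-1}$. Since $W_\ell\ge2^\ell$, we get
$$u_\ell\ge\frac{\ell-\log_2E_\alpha}{\alpha-1}\qquad\text{for all }\alpha>1.$$
For $\ell\ge1.95k$, the exponent $\alpha_1$ gives $u_\ell\ge1/(20k)$. There are at least $k/20$ such levels, and each has $\beta_\ell\ge1$. For the other levels, the exponent $\alpha_2$ gives $u_\ell\ge-2.06/(2500k)$, and their total weight is at most $3k+1\le3.01k$. Therefore
$$\sum_\ell\beta_\ell u_\ell\ge\frac1{400}-\frac{3.01\cdot2.06}{2500}>0,$$
which contradicts Lemma 8. $\square$

**Corollary 2.** *Consider the preemptive open-shop with release dates and deadlines.*

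*(i) For all sufficiently large $A$, the price of obliviousness for $\{s^\alpha:1<\alpha\le A\}$ lies between $2^{\sqrt A/1000-1}$ and $4\cdot11^{\sqrt A}$. In particular, the price for all $\alpha>1$ is infinite.*

*(ii) Let $C(\varepsilon)$ be the infimum of the numbers $C$ such that every instance has a schedule with $E_P\le C\cdot\mathrm{OPT}_{\tilde P}$ for all power functions $P$, where $\tilde P(s)=P((1+\varepsilon)s)$. Then $C(\varepsilon)=2^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.*

*Proof.* Lemmas 2 and 5 do not require rational input, so the guarantees of Theorem 3 hold for every instance. For (i), combine Theorem 3 with Theorem 4 for $k=\lfloor\sqrt{A-1}/50\rfloor$.

For the upper bound in (ii), take $b=\lceil3/\varepsilon\rceil+1$ in Theorem 3, so that $\lambda^{-2}\le1+\varepsilon$. For the lower bound, take $k=\lfloor10^{-6}/\varepsilon\rfloor$. A schedule as in (ii) has ratio at most $C(1+\varepsilon)^{1+2500k^2}\le C\cdot2^{k/200}$ for both exponents of Theorem 4. Hence $C\ge2^{k/25}$. $\square$

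## 5. More Problems and Conclusions

The table summarizes the price of obliviousness in the three settings.

| Problem | $s^\alpha$, all $\alpha>1$ | All power functions |
|---|---|---|
| Multiprocessor with migrations and windows [1, 2] | $1$ | $1$ |
| Open-shop, common window | $2/(e\ln2)$ | $2$ |
| Open-shop, individual windows | unbounded; $2^{\Theta(\sqrt A)}$ for $\alpha\le A$ | unbounded; $2^{\Theta(1/\varepsilon)}$ with speed factor $1+\varepsilon$ |

Our upper bounds use little of the open-shop structure, and they apply to other problems. We mention two.

(a) *Operations with their own windows.* The proof of Theorem 3 never uses that the operations of a job share a window. The theorem holds unchanged if each operation has its own release date and deadline, with $L_{\min}$ taken over the operations.

(b) *Bandwidth sharing.* Suppose that flows have fixed routes of at most $\Delta$ links, and that $t_o$ is the rate of flow $o$. Progressive filling then gives $\xi_o\in[1/\Delta,1]$ in Lemma 4. The proof of Theorem 1 shows that the weighted max-min fair rates minimize $\sum_ow_o^\alpha t_o^{1-\alpha}$, for every $\alpha>1$, within the factor
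$$\max_{0\le x\le1}\frac{1+(\Delta-1)x}{\Delta^x},$$
which is Specht's ratio [16].

Several questions remain. The constants in the exponents of Corollary 2 are far apart, and we do not know their true values. The instances of Theorem 4 use many processors and many distinct release dates. It would be interesting to know whether the price for all exponents is finite when the number of processors is fixed, or when the jobs have a common release date and individual deadlines. Finally, Algorithm 2 relies on linear programming. Can a combinatorial algorithm, for instance one based on flows in the sense of [5, 9], achieve the same trade-off?

## References

[1] S. Albers, A. Antoniadis, and G. Greiner. On multi-processor speed scaling with migration. In *SPAA*, pages 279–288, 2011.

[2] E. Angel, E. Bampis, F. Kacem, and D. Letsios. Speed scaling on parallel processors with migration. In *Euro-Par*, volume 7484 of *LNCS*, pages 128–140, 2012.

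[3] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger. All-norm approximation algorithms. *Journal of Algorithms*, 52:120–133, 2004.

[4] E. Bampis, V. Chau, D. Letsios, G. Lucarelli, and I. Milis. Energy minimization via a primal-dual algorithm for a convex program. In *SEA*, 2013.

[5] E. Bampis, D. Letsios, and G. Lucarelli. Green scheduling, flows and matchings. *Theoretical Computer Science*, 579:126–136, 2015.

[6] D. Bertsekas and R. Gallager. *Data Networks* (2nd ed.). Prentice Hall, 1992.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[8] Y. Cho and S. Sahni. Preemptive scheduling of independent jobs with release and due times on open, flow and job shops. *Operations Research*, 29:511–522, 1981.

[9] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms and Applications.* Prentice Hall, 1993.

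[10] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[11] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.

[12] T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *Journal of the ACM*, 23:665–679, 1976.

[13] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8:556–567, 2000.

[14] M. H. H. Schoot Uiterkamp. A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra. arXiv:2201.06596.

[15] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich. Machine speed scaling by adapting methods for convex optimization with submodular constraints. *INFORMS Journal on Computing*, 29:724–736, 2017.

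[16] W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74:91–98, 1960.

[17] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, pages 374–382, 1995.
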